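# The Ceiling of Finetuning for Factual Knowledge Extraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Finetuning on popular facts extracts more of a language model's knowledge than finetuning on lesser-known facts, and a popular subset can outperform the full dataset. We ask whether a better finetuning algorithm could remove these effects. In a nonlinear associative memory pretrained by SGD, we prove that it cannot. For a family of memories of large degree $K$ in dimension $d$, there is a sharp threshold in the salience of the finetuning set. Above it, two cross-entropy gradient steps recover the pretraining accuracy on held-out facts. Below it, *no algorithm* with $d^{\Omega(K)}$ forward and backward passes and unlimited computation beats guessing the most common answer. If the algorithm is not told which facts are popular, adding correct and already memorized facts can move a dataset from above the threshold to below it. For general polynomial memories, we also determine the exact best accuracy attainable in $o(d)$ steps.

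## 1 Introduction

Language models store many facts that they fail to produce when asked (Allen-Zhu & Li, 2023; Calderon et al., 2026). Question-answering (QA) finetuning recovers some of them, and how many depends on the finetuning data. Ghosal et al. (2024) found that popular facts make better training examples than lesser-known ones, even when all facts are memorized and the test facts are themselves lesser-known. Discarding the lesser-known examples can even improve accuracy.

They explained this by analyzing a gradient step in a one-layer transformer: weakly stored facts push attention away from the subject. They proposed regularization and curricula as remedies, and raised the question of the ceiling of finetuning. An analysis of one optimizer cannot locate that ceiling. *Is the advantage of popular facts a defect of current finetuning, or does it bind every finetuning algorithm?*

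In this work, we show that it can bind every algorithm. The mechanism is as follows. Pretraining files the facts of a relation under a common key, and finetuning must find a QA prompt that acts like this key. Each training fact carries a trace of the key, proportional to how strongly the fact is stored, together with noise that does not depend on popularity. Until the key is nearly found, strong and weak facts look alike. An algorithm therefore cannot filter out the weak facts on its own, and their noise can keep it from finding the key.

In Section 3, we prove two theorems. The first gives an all-or-nothing threshold. Ordinary cross-entropy gradients attain it, and polynomially many queries to the weights cannot beat it. The second gives the exact ceiling for general memories when the number of steps is sublinear in the dimension.

In Section 4, we derive the consequences for data curation. One extra pretraining exposure per finetuning fact can separate full extraction from none. Moreover, the popular half of a dataset can give near-perfect accuracy while the whole dataset gives only trivial accuracy, for every algorithm within the query budget that lacks popularity information. Both lower bounds are unconditional.

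## 2 Preliminaries and Setup

**Facts and Popularity.** Fix a relation with $A\ge2$ possible answers. Each subject $s$ has an answer $a_s\sim\pi$ and a pretraining count $c_s\ge1$. All these variables are independent.

**Simplified Model.** Let $\xi(x)=\sum_{k=1}^K\xi_kx^k$ have nonnegative coefficients, with $\xi(1)=1$ and $0<\xi_1<1$. A prompt $p\in\mathbb R^d$ has features
$$\Phi(p)=\big(\sqrt{\xi_k}\,p^{\otimes k}\big)_{k:\,\xi_k>0}\in\mathcal H,\qquad \langle\Phi(p),\Phi(p')\rangle=\xi(\langle p,p'\rangle).$$
The logits for subject $s$ are
$$H_s(p)=W_s\Phi(p)\in\mathbb R^A .$$
This is a gated feed-forward memory with orthonormal subject embeddings. In the model of Ghosal et al., the value vector of a subject does not depend on the prompt. Here it does, so a new prompt retrieves nothing until it is trained.

**Pretraining.** The pretraining format is a *key* $e$, uniform on the unit sphere. The matrices $W_s$ start with independent $\mathcal N(0,1)$ entries. They are trained by SGD on the cross-entropy loss, with batch size one and learning rate $\eta>0$. The example $(s,e,a_s)$ appears $c_s$ times, in any order. We write $\mathrm{Mem}_c$ for the probability that, after pretraining, the correct answer has the strictly largest logit in $H_s(e)$ when $c_s=c$.

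**Finetuning.** The finetuning set has $n$ subjects, with counts drawn from a finitely supported law $\nu$. We let $d\to\infty$ with $n/d\to\alpha\in(0,\infty)$. The algorithm knows all the distributions above, but it does not know $e$.

Each example comes with a *tag*. An *informed* algorithm receives the tag $(a_s,c_s)$. A *blind* algorithm receives only $a_s$, as in standard finetuning. *Accuracy* is the probability of answering correctly on a held-out subject with a given count $c$.

**Finetuning Algorithms.** We restrict only how an algorithm reads the pretrained weights. Its computation and randomness are unlimited.

**Definition 2.1 (Probe algorithm).** A *probe* chooses $f\in\mathcal H$ and returns $W_sf$ for every finetuning subject and for the test subject. A probe algorithm makes adaptive probes and then outputs an answer.

A forward pass costs one probe, and a backward pass costs $d$ probes. Using a different prompt for each subject multiplies these costs by at most $n+1$. Weight updates computed from earlier passes are known to the algorithm and cost nothing. The definition therefore covers prompt tuning, full finetuning of $W$, LoRA, Adam, decoupled weight decay, any loss on the logits, and any curriculum. It also covers additional computation at test time.

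**Definition 2.2 ($T$-step algorithm).** Let $H(p)\in\mathbb R^{nA}$ stack the logits of the finetuning subjects. At each of $T$ steps, the algorithm chooses $p_t$ and sees $H(p_t)$. It then chooses $u_t\in\mathbb R^{nA}$ and sees the gradient
$$\beta_t=\nabla_p\langle u_t,H(p)\rangle\big|_{p=p_t}.$$
Its answer on a test subject $s$ is any function of these observations and of the logits $(H_s(p_t))_t$.

## 3 Theoretical Analysis of Knowledge Extraction

### 3.1 Quantifying the Salience of a Dataset

Let $z_s=H_s(e)$ be the pretrained logits. Following Ghosal et al., we measure how well a fact is stored by the logit of its answer.

**Definition 3.1 (Salience and energy).** The *salience* of count $c$ is $S_c=\mathbb E[(z_s)_{a_s}\mid c_s=c]$. Put $\bar S_s=\mathbb E[S_{c_s}\mid\text{tag of }s]$. The *energy* of the finetuning set is $\mathcal E=\alpha j$, where $j=\frac A{A-1}\mathbb E\bar S_s^2$. Thus
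$$\mathcal E_{\rm informed}=\frac{\alpha A}{A-1}\,\mathbb E_{c\sim\nu}[S_c^2],\qquad \mathcal E_{\rm blind}=\frac{\alpha A}{A-1}\,\big(\mathbb E_{c\sim\nu}S_c\big)^2 .$$

Salience is positive and increases strictly to infinity with $c$, and $\mathrm{Mem}_c\to1$ (Lemma A.1). Adding examples always raises the informed energy. It can lower the blind energy.

### 3.2 An All-or-Nothing Threshold

Consider the loss $\mathcal L(p)=\sum_s\bar S_s\,\mathrm{CE}(H_s(p),a_s)$. For a blind algorithm, this is a multiple of the ordinary cross-entropy. Take two normalized gradient steps:
$$p_1=-\frac{\nabla\mathcal L(0)}{\sqrt2\,\|\nabla\mathcal L(0)\|},\qquad p_2=-\frac{\nabla\mathcal L(p_1)}{\|\nabla\mathcal L(p_1)\|}.\tag{1}$$

**Theorem 3.2 (Sharp threshold for knowledge extraction).** *Fix $A,\pi,\eta,\nu,c$, the type of tag, and $\lambda>0$. Let $\xi(x)=\varepsilon x+(1-\varepsilon)x^K$ with $\varepsilon=2^{-K}$, and choose $\alpha$ so that $\mathcal E=\lambda2^K$.*

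1. *If $\lambda>1$, then argmax decoding of $H_s(p_2)$ satisfies*
$$\liminf_{K\to\infty}\liminf_{d\to\infty}\ \mathrm{accuracy}\ \ge\ \mathrm{Mem}_c .$$
2. *If $\lambda<1$, there is $\kappa=\kappa(\lambda)>0$ such that the best algorithm with at most $d^{\kappa K}$ probes satisfies*
$$\limsup_{K\to\infty}\limsup_{d\to\infty}\ \mathrm{accuracy}\ \le\ \max_a\pi(a).$$

The proof is in Appendix A.3. Below the threshold, it is optimal to ignore the subject and give the most common answer. This is the generic response that Ghosal et al. attribute to attention imbalance. Here a regularizer that forced the model to use the subject could not improve accuracy.

**Remark: Hidden Knowledge.** The weights contain enough information on both sides of the threshold. Correctness of a prompt on a fact is a conjunction of $A-1$ polynomial inequalities of degree $K$ in $d$ parameters. This class has VC dimension $O(d\log(AK))$ (Goldberg & Jerrum, 1995). Exhaustive search over prompts therefore reaches the pretraining accuracy on held-out counts drawn from $\nu$, up to an error $O(\sqrt{\log(AK)/\alpha})$ that vanishes with $K$. Some bound on the number of probes is thus necessary.

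### 3.3 The Exact Ceiling for General Memories

For general $\xi$, extraction can be partial. We show that optimal finetuning reveals a noisy copy of the held-out logits,
$$\omega_s(\tau)=\tau z_s+\sqrt{\tau(1-\tau)}\,N,\qquad N\sim\mathcal N(0,I_A),\tag{2}$$
at an explicit level $\tau\in[0,1]$. Let $\mathrm{Acc}_c(\tau)$ be the Bayes accuracy of guessing $a_s$ from $\omega_s(\tau)$ when $c_s=c$. It is continuous and nondecreasing, with $\mathrm{Acc}_c(0)=\max_a\pi(a)$ and $\mathrm{Acc}_c(1)\ge\mathrm{Mem}_c$.

**Definition 3.3 (Value of a finetuning example).** For a finetuning subject $s$ and $\tau<1$, let
$$\psi_\tau(y)=\frac{\mathbb E[z_s\mid\omega_s(\tau)=y,\ \text{tag}]-y}{1-\tau},\qquad J(\tau)=\mathbb E\|\psi_\tau(\omega_s(\tau))\|^2 .$$

The function $J$ is nondecreasing and starts at $J(0)=j$. Put $\Gamma(q)=\alpha\,\xi'(q)\,J(\xi(q))$ for $q\in[0,1)$. With $\inf\emptyset=1$, define
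$$q_-=\inf\Big\{q:\frac q{1-q}\ge\Gamma(q)\Big\},\qquad q_+=\inf\Big\{q:\frac q{1-q}>\Gamma(q)\Big\}.$$

**Theorem 3.4 (The ceiling of finetuning).** *Fix any $\xi$ as in Section 2 and either type of tag.*

1. *Every $T$-step algorithm with $T=o(d)$ has accuracy at most $\mathrm{Acc}_c(\xi(q_+))+o(1)$.*
2. *For every $\delta>0$, an algorithm with a constant number of steps has accuracy at least $\mathrm{Acc}_c(\xi(q_-))-\delta-o(1)$.*
3. *We have $q_-=q_+$ for all but countably many $\alpha$.*

The proof is in Appendices A.4 and A.5.

**An Optimal Algorithm.** Set $q_0=0$ and $q_{t+1}=\Gamma(q_t)/(1+\Gamma(q_t))$. Starting from $p_0=0$, iterate
$$y_t=H(p_t)-(1-q_t)\xi'(q_{t-1})u_{t-1},\qquad u_t=\psi_{\xi(q_t)}(y_t),\qquad p_{t+1}=p_t+\sqrt{q_{t+1}-q_t}\;v_t.\tag{3}$$
Terms with index $-1$ are zero, and $\psi$ acts on each example with its own tag. The vector $v_t$ is the normalized component of $\beta_t$ orthogonal to the earlier gradients. At test time, apply the Bayes rule for (2) to the logits at the last prompt.

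## 4 Implications for Data Curation

**Popular Facts Beat In-Distribution Facts.** The energy does not involve the test distribution, so matching that distribution brings no benefit.

**Corollary 4.1 (One more exposure).** *For every $c\ge1$, $\delta>0$ and $C>0$, there are $\xi$ and $\alpha$ such that the following holds for large $d$, on test facts of count $c$. Finetuning by (1) on $\alpha d$ facts of count $c+1$ gives accuracy at least $\mathrm{Mem}_c-\delta$. No algorithm with $d^C$ probes and $\alpha d$ facts of count $c$ exceeds $\max_a\pi(a)+\delta$.*

*Proof.* The two energies have the fixed ratio $S_{c+1}^2/S_c^2>1$. Choose $\alpha$ so that their geometric mean is $2^K$. Apply Theorem 3.2 with $K$ large enough that, in particular, $\kappa K\ge C$. ∎

**A Subset Can Beat the Whole Dataset.** Suppose that each fact has salience $S_+$ or $S_-<S_+$ with equal probability. The four datasets compared by Ghosal et al. have the following blind energies.

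| Dataset | Size | Energy, in units of $\alpha A/(A-1)$ |
|---|---|---|
| FT-Top | $n/2$ | $S_+^2/2$ |
| FT-Whole | $n$ | $(S_++S_-)^2/4$ |
| FT-Random | $n/2$ | $(S_++S_-)^2/8$ |
| FT-Bottom | $n/2$ | $S_-^2/2$ |

FT-Random always lies between FT-Bottom and FT-Top, as in their experiments. FT-Top exceeds FT-Whole exactly when $S_-<(\sqrt2-1)S_+$.

**Corollary 4.2 (Correct data can defeat every blind algorithm).** *For every $\delta>0$ and $C>0$, there are two counts, a polynomial $\xi$ and a ratio $\alpha$ such that, for large $d$:*

- *each fact is memorized with probability at least $1-\delta$;*
- *finetuning by (1) on FT-Top gives accuracy at least $1-2\delta$ on test facts of either count;*
- *no blind algorithm with $d^C$ probes exceeds $\max_a\pi(a)+\delta$ when given FT-Whole.*

*Proof.* By Lemma A.1, choose both counts with $\mathrm{Mem}_c\ge1-\delta$ and with $S_-<(\sqrt2-1)S_+$. Then argue as in Corollary 4.1. ∎

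A blind algorithm is free to filter or reweight its examples using any statistic it can probe. It still cannot recover the benefit of the popular half. An outside popularity signal, such as page views, therefore has value that no choice of optimizer replaces.

**Curation Rules.** When counts are available, weighting each example by its salience attains the informed threshold. Under uniform weights, the energy is proportional to $(\sum_sS_{c_s})^2/n$. Differentiating shows that a small batch of new facts raises it when their salience exceeds *half the current mean*, and lowers it when their salience is below that level.

Energy also governs general memories when data is scarce. Since $J$ is continuous, $q_\pm=(1+o(1))\,\xi'(0)\,\mathcal E$ as $\alpha\to0$.

## 5 Related Works

**Finetuning and Factuality.** The closest work is Ghosal et al. (2024), from which we take the question, the notion of salience, and the use of a new prompt for the QA format. Gekhman et al. (2024), Kaplan et al. (2026) and Palit et al. (2026) study how learning new facts disrupts old ones. In our setting all finetuning facts were seen in pretraining. Calderon et al. (2026) show empirically that recall, more than storage, limits factuality, and describe such failures as lost keys.

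**Theory of Factual Recall.** Polynomial associative memories appear in Krotov & Hopfield (2016), and Nichani et al. (2025) analyze fact storage in transformers. Xu & Chen (2025) follow pretraining and finetuning in a one-layer transformer and obtain success and failure regimes from the coverage of relation templates. Their results concern particular gradient methods. To our knowledge, earlier work does not determine the best extraction accuracy over a general class of finetuning algorithms. Joshi et al. (2026) show, for a different problem, that mixing sources of reasoning traces can make learning computationally hard.

**Limits of High-Dimensional Estimation.** Recovering $e$ is an estimation problem with nonlinear Gaussian measurements. Fyodorov (2019) and Bereyhi et al. (2022) study such problems with the replica method. The steps in (1) resemble tensor power iteration with side information (Montanari & Richard, 2014). Iteration (3) is a form of generalized approximate message passing (Rangan, 2011), with orthogonal increments as in Subag (2021).

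Celentano et al. (2020) prove that message passing is optimal for regression and low-rank estimation among methods with a constant number of row-wise Lipschitz updates. Fu et al. (2026) prove its optimality against polynomials of sublinear degree. Our bounds allow arbitrary adaptive algorithms on a nonlinear field, with polynomially many queries in Theorem 3.2.

The proofs use Gaussian conditioning (Bolthausen, 2014), the bridge underlying stochastic localization (Föllmer, 1985; Eldan, 2013), and truncated likelihood ratios for query lower bounds (Simchowitz et al., 2018).

## 6 Discussion

In the memory studied here, the advantage of popular facts and the advantage of curated subsets both survive optimization over the finetuning algorithm. Attention imbalance may cause further losses in transformers. Our results show that these effects can arise without it, so removing it need not close the gap.

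The model is stylized. Subjects have separate weights, the noise comes from initialization, and the key cannot be read off as a parameter. The polynomial lower bound concerns one family of memories, with $d\to\infty$ before $K\to\infty$, while the formula for general memories covers $o(d)$ steps. We report no experiments. Salience weighting and the half-the-mean rule are predictions that could be tested on language models.

## A Theory Appendix

### A.1 Notations and Setup

We condition on the algorithm's random seed and on the tags, whose empirical frequencies converge. Let $m=nA$, and stack the weights into $W\in\mathbb R^m\otimes\mathcal H$. Put $z=H(e)$ and $\mu=\mathbb Ez$. We write $P_V$ for the orthogonal projection onto $V$, and $\varphi_\Sigma$ for the $\mathcal N(0,\Sigma)$ density. "With high probability" refers to $d\to\infty$.

**Lemma A.1 (Effect of pretraining).** *Let $G$ be the initialization and $z^0=G\Phi(e)$. Then*
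$$W=G+(z-z^0)\Phi(e)^\top .$$
*The blocks $z_s$ are independent of each other and of $e$, and the blocks of $z-z^0$ are bounded. Given $(e,z)$, the matrix $W$ is standard Gaussian conditioned on $W\Phi(e)=z$. Moreover,*
$$\mathbb E[z_s\mid a_s=a,\,c_s=c]=\tfrac A{A-1}S_c\big(\mathbf 1_a-\tfrac1A\mathbf 1\big),$$
*so $\|\mu\|^2/n\to j$. Finally, $0<S_1<S_2<\cdots\to\infty$ and $\mathrm{Mem}_c\to1$.*

*Proof.* An SGD step on subject $s$ adds $\eta(\mathbf 1_a-\mathrm{softmax}(H_s(e)))\Phi(e)^\top$ to $W_s$, and $\|\Phi(e)\|=1$. Hence $z_s$ is obtained from $z^0_s\sim\mathcal N(0,I_A)$ by $c_s$ iterations of $x\mapsto x+\eta(\mathbf 1_a-\mathrm{softmax}(x))$. The part of $G$ orthogonal to $\Phi(e)$ is unchanged and is independent of $z^0$ given $e$.

The iteration preserves the sum of the coordinates and treats wrong answers symmetrically, which gives the mean. Coordinate $a$ strictly increases, and the others decrease by the same total. If coordinate $a$ stayed bounded, the iterates would converge to a finite fixed point, and there is none. So it tends to infinity. Monotone convergence gives the last claims. ∎

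**The Bridge.** Let $N(\cdot)$ be an independent Brownian motion in $\mathbb R^m$. For $\tau<1$, put
$$R(\tau)=z+N\Big(\frac\tau{1-\tau}\Big),\qquad\omega(\tau)=z-(1-\tau)R(\tau).$$
Given $z$, the process $\omega$ is a Brownian bridge from $0$ to $z$, with marginals (2). Its path up to time $\tau$ depends on $z$ only through $\omega(\tau)$. Consequently
$$\hat R(\tau)=\mathbb E[R(\tau)\mid\omega(\tau)]=\psi_\tau(\omega(\tau))$$
is a martingale in the filtration of $\omega$, and $J$ and $\mathrm{Acc}_c$ are nondecreasing.

On each $[0,\tau]$ with $\tau<1$, the law of $\omega$ is equivalent to Wiener measure. Its filtration is therefore continuous up to null sets. Martingale convergence shows that $J$ is continuous on $[0,1)$ and $\mathrm{Acc}_c$ on $[0,1]$. For $\tau\le\tau'<1$, the law of large numbers gives
$$\tfrac1n\langle\hat R(\tau),\hat R(\tau')\rangle\to J(\tau),\qquad\tfrac1n\langle\hat R(\tau),R(\tau')\rangle\to J(\tau).\tag{4}$$

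### A.2 Results on Adaptive Measurements

Fix $(e,z)$, and let $\iota$ be the isometry $u\mapsto u\otimes\Phi(e)$. View $W$ as a vector. Consider a procedure that repeatedly observes $X^\top W$, where $X$ is chosen from the past and has orthonormal columns orthogonal to the span $L$ of all earlier columns. Define
$$\hat\omega=\iota^\top P_LW,\qquad\Sigma=I-\iota^\top P_L\iota,\qquad r=\Sigma^{-1}(z-\hat\omega).$$
Assume that $\Sigma$ stays above a fixed positive multiple of $I$. Write $\chi=\iota^\top X$, and use the subscript $+$ for values after a measurement.

**Lemma A.2 (Gaussian conditioning).**

*(a) Given the past, $X^\top W\sim\mathcal N(\chi^\top r,\ I-\chi^\top\Sigma^{-1}\chi)$.*

*(b) The process $r$ is a martingale starting at $z$. Its increments have conditional covariance $\Sigma_+^{-1}-\Sigma^{-1}$.*

*(c) Replacing $z$ by $z-\Delta$ changes the law in (a) by KL divergence $\frac12\Delta^\top(\Sigma_+^{-1}-\Sigma^{-1})\Delta$.*

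*(d) The observations have density $\varphi_\Sigma(z-\hat\omega)/\varphi_I(z)$ relative to their law for standard Gaussian $W$.*

*Proof.* For standard Gaussian $W$, induction shows that $P_L^\perp W$ is standard Gaussian on $L^\perp$ given the past. Then $\iota^\top W\sim\mathcal N(\hat\omega,\Sigma)$, and its covariance with $X^\top W$ is $\chi$. Conditioning on $\iota^\top W=z$ gives (a), and Bayes' rule gives (d).

Since $\Sigma_+=\Sigma-\chi\chi^\top$, we have
$$r_+-r=-\Sigma_+^{-1}\chi\,(X^\top W-\chi^\top r).$$
Parts (b) and (c) now follow from the identities $\Sigma_+^{-1}\chi(I-\chi^\top\Sigma^{-1}\chi)=\Sigma^{-1}\chi$ and $\Sigma^{-1}\chi\chi^\top\Sigma_+^{-1}=\Sigma_+^{-1}-\Sigma^{-1}$. ∎

In the next lemma, $W$ and $z$ may include the test subject.

**Lemma A.3 (Probes reveal noisy logits).** *Fix $e$ and $\bar\tau<1$. Suppose that adaptive probes, which may depend on $e$, span a space $F$ of codimension at least two with $\tau:=\|P_F\Phi(e)\|^2\le\bar\tau$. One further probe makes $\tau=\bar\tau$. Then $\hat\omega$ is sufficient for $z$, and $(z,\hat\omega)$ has the law of $(z,\omega(\bar\tau))$. In particular, no function of the responses has accuracy above $\mathrm{Acc}_c(\bar\tau)$.*

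*Proof.* Take the probes $f_t$ to be orthonormal, and choose a last unit probe $f\perp F$ with $\langle f,\Phi(e)\rangle^2=\bar\tau-\tau$. Then $\Sigma=(1-\bar\tau)I$.

For standard Gaussian $W$, the sum $\hat\omega=\sum_t\langle f_t,\Phi(e)\rangle Wf_t$ has conditionally Gaussian increments whose variances total exactly $\bar\tau$. It therefore has law $\mathcal N(0,\bar\tau I)$. Lemma A.2(d) now gives both sufficiency and the stated law. The last claim follows because subjects are independent. ∎

### A.3 Proof of Theorem 3.2

Let $W^{(1)}$ be the linear block of the finetuning weights, and put $h=W^{(1)\top}\mu/\|\mu\|$. By Lemma A.1, $h$ is a standard Gaussian vector independent of $e$, plus $\sqrt\varepsilon\,\langle\mu,z-z^0\rangle e/\|\mu\|$. We have $\langle\mu,z-z^0\rangle/n\to j$ and $\varepsilon\alpha j=\lambda$. Hence, in probability,
$$\|h\|^2/d\to1+\lambda,\qquad\langle h,e\rangle/\sqrt d\to\sqrt\lambda.\tag{5}$$

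**Proof of part 1.** The vector $-\nabla\mathcal L(p)$ is a positive multiple of $D\Phi(p)^\top W^\top u(p)$, where
$$u(p)_s=\tfrac A{A-1}\bar S_s\big(\mathbf 1_{a_s}-\mathrm{softmax}(H_s(p))\big).$$
Since $u(0)=\mu$, we have $p_1=h/(\sqrt2\|h\|)$. By (5), $\langle p_1,e\rangle\to\sqrt{q_1/2}$, where $q_1=\lambda/(1+\lambda)>1/2$.

A standard Gaussian tensor of shape $d_1\times\dots\times d_k$ has injective norm $O\big(\sqrt{\log(k+1)\sum_id_i}\big)$ with high probability (Tomioka & Suzuki, 2014). Apply this to the two blocks of $G$ and of $G^\top\mu/\|\mu\|$. Let $\lesssim$ hide polynomial factors in $K$, and note that $d=\Theta(\varepsilon n)$. Uniformly over $\|p\|^2=1/2$,
$$\|G\Phi(p)\|\lesssim\sqrt{\varepsilon n},\qquad\|G\,D\Phi(p)\|_{\rm op}\lesssim\sqrt{\varepsilon n},\qquad\|D\Phi(p)^\top G^\top\mu\|\lesssim\sqrt{\varepsilon dn}\lesssim\varepsilon n .$$
Also $|\xi(\langle p,e\rangle)|\le2\sqrt\varepsilon$, so $\|H(p)\|\lesssim\sqrt{\varepsilon n}$. Softmax is Lipschitz, so $\|u(p)-\mu\|\lesssim\sqrt{\varepsilon n}$. It follows that
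$$\big\|D\Phi(p_1)^\top W^\top u(p_1)-\langle u(p_1),z-z^0\rangle\,\xi'(\langle p_1,e\rangle)\,e\big\|\lesssim\varepsilon n .$$

For large $K$, with high probability, $\langle u(p_1),z-z^0\rangle\ge jn/2$ and
$$\xi'(\langle p_1,e\rangle)\ge(q_1/2)^{K/2}=\varepsilon(2q_1)^{K/2}.$$
Therefore $\|p_2-e\|\lesssim(2q_1)^{-K/2}$, and $x=\xi(\langle p_2,e\rangle)$ tends to $1$ in the iterated limit. The test logits have conditional law $\mathcal N(xz_s,(1-x^2)I)$, which proves part 1. ∎

For part 2, we show that a subspace of polynomial dimension is very unlikely to capture much of $e^{\otimes K}$.

**Lemma A.4 (Subspaces rarely align with the key).** *Fix $K$, $\theta\in(0,1)$ and $\kappa\in(0,1/4)$, and put $\sigma=\sum_{k\le2\kappa K}\binom Kk\theta^{(K-k)/2}$. For large $d$, every subspace $F\subset(\mathbb R^d)^{\otimes K}$ of dimension at most $d^{\kappa K}$ satisfies*
$$\mathbb P_e\big(\|P_Fe^{\otimes K}\|>2\sigma\big)\le(1-\theta)^{(d-1)/2}.$$

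*Proof.* For a unit vector $y$ and $I\subset[K]$, let $f[y^I]$ be the contraction of $f$ with $y$ in the slots $I$. Put $Q_I(y)=\sum_f\|f[y^I]\|^2$, where $f$ runs over an orthonormal basis of $F$.

Let $y,y'$ be independent and uniform, and let $k=|I|$. The matrix $\mathbb E\,y^{\otimes k}(y^{\otimes k})^\top$ has Frobenius norm $(\mathbb E\langle y,y'\rangle^{2k})^{1/2}=O(d^{-k/2})$. This bounds its operator norm, so $\mathbb EQ_I=O(d^{\kappa K-k/2})$. For large $d$, the set
$$\mathcal G=\Big\{y:\sum_{|I|>2\kappa K}Q_I(y)^{1/2}\le\sigma\Big\}$$
therefore has measure at least $1/2$.

By Lévy's isoperimetric inequality, the points at angle more than $\arcsin\sqrt\theta$ from $\mathcal G$ have measure at most that of the cap $\{e_1>\sqrt\theta\}$. This cap has measure at most $(1-\theta)^{(d-1)/2}$ (see Aubrun & Szarek, 2017, Chapter 5).

Every other point can be written as $e=by+x$ with $y\in\mathcal G$, $0\le b\le1$ and $\|x\|\le\sqrt\theta$. Expand $e^{\otimes K}$ according to the set $I$ of slots containing $y$. The terms with $|I|\le2\kappa K$ have total norm at most $\sigma$. By Cauchy–Schwarz, each remaining term has projection on $F$ of norm at most $Q_I(y)^{1/2}$. ∎

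**Proof of part 2.** Choose $\theta$ with $\lambda/(1+\lambda)<\theta<1/2$. With $\mathsf h$ the binary entropy in nats, $\sigma\le\exp(K\mathsf h(2\kappa))\,\theta^{(1-2\kappa)K/2}$. So for small $\kappa=\kappa(\lambda)$, we have $\sigma^2=o(2^{-K})$. Put
$$\bar\tau=\varepsilon+4\sigma^2=\varepsilon(1+o_K(1)).$$

Give the algorithm the linear blocks of all $n+1$ subjects for free. We may then assume that its probes lie in the degree-$K$ block. If they span $F$, then $\tau=\varepsilon+(1-\varepsilon)\|P_Fe^{\otimes K}\|^2$. Halt the run just before any probe that would make $\tau>\bar\tau$. By Lemma A.3,
$$\mathrm{accuracy}\le\mathrm{Acc}_c(\bar\tau)+\mathbb P(\text{the run is halted}).$$
The first term tends to $\max_a\pi(a)$ as $K\to\infty$. It remains to show that the second vanishes as $d\to\infty$, for each large $K$.

*The likelihood ratio.* Under $\mathbb P_0$, let $W$ be standard Gaussian and independent of $e$. Given $e$, let $\Lambda$ be the density of the possibly halted run relative to $\mathbb P_0$, with $z$ integrated out. Let $\bar\Lambda$ be the same density after the extra probe of Lemma A.3. Since $\mathbb E[\Lambda/\bar\Lambda]\le1$, we have $\Lambda\le d\bar\Lambda$ with high probability.

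By Lemmas A.2(d) and A.3, $\bar\Lambda$ is a product of independent factors, one for each subject. For a finetuning subject, the mean logarithm of this factor, averaged over tags, is $D(\bar\tau)$, where
$$D(\tau)=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\omega_s(\tau)\mid\text{tag})\,\|\,\mathcal N(0,\tau I)\big)=\tfrac\tau2\mathbb E\|z_s\|^2+O(\tau^2)-I(z_s;\omega_s(\tau)\mid\text{tag}).$$
For a square-integrable vector $Y$, one has $I(Y;\sqrt\rho\,Y+N)=\frac\rho2\operatorname{tr}\operatorname{Cov}Y+o(\rho)$ as $\rho\to0$ (Guo et al., 2005). Thus $D(\tau)=\tau j/2+o(\tau)$. The test subject contributes $O_P(1)$. By the law of large numbers, with high probability,
$$\log\Lambda\le d\,(\lambda/2+o_K(1)).$$

*A better reference law.* Put
$$Z=(1+\lambda)^{-d/2}\exp\Big(\frac{\lambda\|h\|^2}{2(1+\lambda)}\Big).$$
This is a function of the observed linear block, and $\mathbb E_0Z=1$. By (5), under the true law, $\log Z=\frac d2(\lambda-\log(1+\lambda))+o_P(d)$.

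Choose $\ell$ with $1+\lambda<\ell<1/(1-\theta)$. For large $K$, we then have $\Lambda\le\ell^{d/2}Z$ with high probability.

*Change of measure.* The first $t$ responses determine the span $F_{t+1}$ of the first $t+1$ probes. Under $\mathbb P_0$, the pair $(Z,F_{t+1})$ of the unhalted algorithm is independent of $e$. By Lemma A.4,
$$\mathbb P\big(\text{halted after }t\text{ probes},\ \Lambda\le\ell^{d/2}Z\big)\le\ell^{d/2}\,\mathbb E_0\big[Z\,\mathbf 1\{\|P_{F_{t+1}}e^{\otimes K}\|>2\sigma\}\big]\le\ell^{d/2}(1-\theta)^{(d-1)/2}.$$
This is exponentially small in $d$. Summing over $t\le d^{\kappa K}$ completes the proof. ∎

### A.4 Proof of Theorem 3.4: The Upper Bound

Fix $\bar q\in(0,1)$. Put $\bar\tau=\xi(\bar q)$ and $\delta_0=1-\xi(\bar q)-\xi'(\bar q)(1-\bar q)$, which is positive by strict convexity. During the run, we track three spaces:

- $V$ is the span of the prompts chosen and the gradients returned, and $q=\|P_Ve\|^2$.
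- $F$ is the span of the evaluated features $\Phi(p_t)$, and $\tau=\|P_F\Phi(e)\|^2$.
- $U$ is the span of the vectors $u_t$.

Halt the run as soon as $q>\bar q$. Let $e'$ be the projection of $e$ onto the span of the evaluated prompts, so that $q'=\|e'\|^2\le\bar q$.

The measured space $L$ is spanned by $\mathbb R^m\otimes F$ and the vectors $u_t\otimes D\Phi(p_t)w$ for $w\in\mathbb R^d$. The vectors $\Phi(e)$ and $\Phi(e')$ have the same inner products with $F$, so $\tau\le\bar\tau$. Likewise, $\Phi(e)$ and $\Phi(e')+D\Phi(e')(e-e')$ have the same inner products with every $\Phi(p_t)$ and $D\Phi(p_t)w$. The latter vector has squared norm $\xi(q')+\xi'(q')(1-q')$, which increases with $q'$. Hence $\Sigma\succeq\delta_0I$.

When a forward pass adds a unit vector $f\perp F$, we first observe $P_U^\perp Wf$ and call this an *outer* measurement. All other measurements lie in $U\otimes\mathcal H$, and we call them *inner*. At all times, $L=(U^\perp\otimes F)\oplus L'$ with $L'\subset U\otimes\mathcal H$. So $\Sigma$ commutes with $P_U$ and equals $(1-\tau)I$ on $U^\perp$.

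**Lemma A.5 (Coupling with the bridge).** *The run can be generated so that outer measurements use only $\omega|_{[0,\bar\tau]}$ and independent noise, while inner measurements are drawn from Lemma A.2(a) with independent noise. At any stopping time, $\mathbb E\|r-R(\tau)\|^2\le2T/\delta_0$.*

*Proof.* For an outer measurement, put $x=\langle f,\Phi(e)\rangle$ and return $P_U^\perp(\omega(\tau+x^2)-\omega(\tau))/x$. If $x=0$, return fresh Gaussian noise on $U^\perp$.

This rule maintains $P_U^\perp\hat\omega=P_U^\perp\omega(\tau)$, and hence $P_U^\perp r=P_U^\perp R(\tau)$. Given $(e,z)$, the past and $\omega|_{[0,\tau]}$, the returned vector has law
$$\mathcal N\Big(xP_U^\perp R(\tau),\ \big(1-\tfrac{x^2}{1-\tau}\big)P_U^\perp\Big).$$
This is the law required by Lemma A.2(a).

The difference $r-R(\tau)$ is a martingale. At an outer measurement, its increment is $-P_U$ times that of $R$. These increments have total variance at most $T\bar\tau/(1-\bar\tau)\le T/\delta_0$. At an inner measurement, its increment is that of $r$ and lies in $U$. By Lemma A.2(b), these increments have total variance at most $\mathbb E\operatorname{tr}(P_U\Sigma^{-1})\le T/\delta_0$, with $U$ and $\Sigma$ taken at the end. ∎

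The algorithm could try to choose the $u_t$ so as to learn more about $z$ than the forward passes reveal. The next lemma rules this out.

**Lemma A.6 (Backward passes miss the unexplained logits).** *If $T=o(d)$, the final space $U$ satisfies $\|P_U(R(\bar\tau)-\hat R(\bar\tau))\|=o_P(\sqrt d)$.*

*Proof.* Let $o_1,o_2,\dots$ be the Gram–Schmidt basis of $U$. The law of an inner measurement depends on $z$ only through $P_Uz$. Define a second law $\mathbb Q$ by replacing $P_Uz$ there with $\sum_k\lfloor\langle o_k,z\rangle\rfloor o_k$.

At an inner measurement, $\Sigma_+^{-1}-\Sigma^{-1}$ is supported on the current $U$. In Lemma A.2(c), we may therefore use the final rounding error $\Delta$ at every step. Since $\|\Delta\|^2\le T$, the chain rule and telescoping give
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le T/(2\delta_0).$$

We must bound the projection of $\zeta=z-\mathbb E[z\mid\omega(\bar\tau)]$. Define $\zeta'$ in the same way from the truncated blocks $z_s\mathbf 1\{\|z_s\|\le M\}$. Then $\mathbb E\|\zeta-\zeta'\|^2/d$ is arbitrarily small for large $M$, so it suffices to treat $\zeta'$.

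Under $\mathbb Q$, condition on $e$, on $\omega|_{[0,\bar\tau]}$ and on the independent noise. The blocks of $\zeta'$ are then independent, centered and bounded. The space $U$ is a function of the at most $T$ rounded integers. On the event $\|z\|^2\le Cd$, which has high probability for a suitable $C$, these integers form a vector of norm at most $\sqrt{Cd}+\sqrt T$. There are $\exp(O(T\log(d/T)))=\exp(o(d))$ such vectors.

For each resulting space, take a $1/2$-net of its unit sphere of size at most $5^T$. For any $\delta>0$, Hoeffding's inequality and a union bound give
$$\mathbb Q\big(\|z\|^2\le Cd,\ \|P_U\zeta'\|>\delta\sqrt d\big)\le\exp\big(o(d)-\delta^2d/(8M^2)\big).$$
Finally, every event $E$ satisfies $\mathbb P(E)\le(\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2)/\log(1/\mathbb Q(E))$. For the event above, this bound tends to zero. ∎

**The Effect of One Gradient.** Let $\Psi$ be a feature map with $\langle\Psi(p),\Psi(p')\rangle=\xi'(\langle p,p'\rangle)$. Put $B_t=u_t\otimes\Psi(p_t)$. Let $\hat B_t$ be the Gram–Schmidt orthonormalization of these tensors, and let $b_t=\hat B_t\Psi(e)\in\mathbb R^m$.

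If $B_t$ lies in the span of its predecessors, the identity (7) below shows that $\beta_t\in V$. We omit such steps from sums. Since $\langle b_t,y\rangle=\langle\hat B_t,P_Uy\otimes\Psi(e')\rangle$, Bessel's inequality gives
$$\sum_t\langle b_t,y\rangle^2\le\xi'(\bar q)\,\|P_Uy\|^2\qquad\text{for all }y\in\mathbb R^m.\tag{6}$$

**Lemma A.7 (Growth of the overlap).** *Let $V$ and $r_t$ be the values just before the $t$-th backward pass. Then $P_V^\perp\beta_t$ is a positive multiple of $\gamma_tP_V^\perp e+g_t$. Given the past, $g_t$ is standard Gaussian on $(V+\mathbb Re)^\perp$, and $\gamma_t$ has mean $\langle b_t,r_t\rangle$ and variance at most $1/(1-\bar q)$. Adding $\beta_t$ to $V$ increases $1/(1-q)$ by $\gamma_t^2/\|g_t\|^2$.*

*Proof.* Write $B_l\cdot w=u_l\otimes D\Phi(p_l)w$. Differentiating the kernel gives
$$\langle D\Phi(p)w,D\Phi(p')w'\rangle=\xi'(\langle p,p'\rangle)\langle w,w'\rangle+\xi''(\langle p,p'\rangle)\langle w,p'\rangle\langle p,w'\rangle .$$
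For $w\perp V$, any $w'$, and $k,l\le t$, we therefore have
$$\langle B_k\cdot w,B_l\cdot w'\rangle=\langle B_k,B_l\rangle\langle w,w'\rangle,\qquad\iota^\top(B_k\cdot w)=\langle w,e\rangle B_k\Psi(e).\tag{7}$$
Also $B_k\cdot w\perp\mathbb R^m\otimes F$. So $B\mapsto B\cdot w$ extends linearly, and $w\mapsto\hat B_t\cdot w$ is an isometry from $V^\perp$ into $L^\perp$.

Earlier gradients lie in $V$, so for $w\perp V$,
$$\langle\beta_t,w\rangle=\langle B_t,\hat B_t\rangle\,\langle W,\hat B_t\cdot w\rangle .$$
Apply Lemma A.2(a). For $w\perp e$ we have $\chi=0$, which gives $g_t$. For the unit vector $w$ along $P_V^\perp e$ we have $\chi=\sqrt{1-q}\,b_t$, and we call the outcome $\sqrt{1-q}\,\gamma_t$. Finally,
$$1-q_+=\frac{(1-q)\|g_t\|^2}{(1-q)\gamma_t^2+\|g_t\|^2},$$
which is the last claim. ∎

**Proof of part 1.** If $q_+=1$, the claim holds because the test weights depend on $a_s$ only through $z_s$. Otherwise, take any $\bar q$ with $\bar q/(1-\bar q)>\Gamma(\bar q)$.

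With $r$ and $\tau$ denoting final values, write
$$r_t-R(\bar\tau)=(r_t-r)+(r-R(\tau))+(R(\tau)-R(\bar\tau)).$$
The first and third terms are martingale increments that occur after $b_t$ is determined, and their conditional covariances are at most $I/\delta_0$. Also $\|b_t\|^2\le\xi'(1)$. The middle term is controlled by (6) and Lemma A.5. Together with Lemma A.7, this gives
$$\mathbb E\sum_t\big(\gamma_t-\langle b_t,R(\bar\tau)\rangle\big)^2=O(T).$$
By (6), Lemma A.6 and (4),
$$\sum_t\gamma_t^2\le\xi'(\bar q)\|\hat R(\bar\tau)\|^2+o_P(d)=d\,\Gamma(\bar q)+o_P(d).$$
A chi-square tail bound gives $\min_t\|g_t\|^2\ge(1-o_P(1))d$. So the gradients increase $1/(1-q)$ by at most $\Gamma(\bar q)+o_P(1)$ in total.

The space $V$ also grows when the algorithm chooses a prompt outside it. The joint law of $(e,W)$ is rotation invariant. Under rotations that fix a prompt, its logits are invariant and its gradient is equivariant. By induction, the conditional law of $(e,W)$ given the algorithm's observations is invariant under the rotations that fix $V$ pointwise.

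A new unit direction $v\perp V$ chosen by the algorithm thus has $\mathbb E\langle v,e\rangle^2\le1/(d-2T)$. These directions add $o_P(1)$ to $q$ in total. Each is added when $q\le\bar q$, so they also add $o_P(1)$ to $1/(1-q)$.

At the end of the run, whether or not it was halted, we therefore have $q/(1-q)\le\Gamma(\bar q)+o_P(1)$. By the choice of $\bar q$, the run is halted with vanishing probability. Given $e$, the test weights are independent of the run. Lemma A.3 then bounds the accuracy by $\mathrm{Acc}_c(\xi(\bar q))+o(1)$. Let $\bar q$ tend to $q_+$. ∎

### A.5 Proof of Theorem 3.4: Attaining the Ceiling

**Proof of part 2.** The function $\Gamma$ is positive, continuous and strictly increasing. So the sequence $q_t$ in (3) increases strictly, and its limit is either $1$ or a solution of $q/(1-q)=\Gamma(q)$. In both cases the limit is at least $q_-$. Put $\tau_t=\xi(q_t)$ and
$$\Delta_t=\frac1{1-q_{t+1}}-\frac1{1-q_t}>0,\qquad\text{so that}\qquad\sum_{l\le t}\Delta_l=\Gamma(q_t).$$

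Fix $T$, and use the construction of Appendix A.4 with any $\bar q\in(q_T,1)$. For vectors in $\mathbb R^m$, let $\approx$ denote equality up to $o_P(\sqrt d)$. We prove the following by induction on $t$.

- (I) At the start of step $t$, $\|P_Ve-p_t\|=o_P(1)$.
- (II) $u_t\approx\hat R(\tau_t)$.
- (III) $\sqrt{d\Delta_t}\,b_t\approx\xi'(q_t)u_t-\xi'(q_{t-1})u_{t-1}$, and $\langle b_t,r_t\rangle=\sqrt{d\Delta_t}+o_P(\sqrt d)$.

Statement (I) holds at $t=0$. It also implies that, with high probability, the run has not been halted.

*A norm bound.* Split all measurements into scalar ones, of which there are $O(d)$. The $k$-th has conditional mean $\langle\chi_k,r\rangle$ and variance at most one. We have $\sum_k\chi_k\chi_k^\top\preceq I$, and $r$ is a martingale. So the expected sum of the squared means is at most $\mathbb E\|r_{\rm final}\|^2\le\mathbb E\|z\|^2+m/\delta_0$. Hence $\|P_LW\|$ and $\|r\|$ are $O_P(\sqrt d)$.

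*Proof of (II).* Consider the moment after the forward pass of step $t$. By (I), $\tau=\tau_t+o_P(1)$. Lemma A.5 and Doob's inequality give $r_t\approx R(\tau_t)$.

Decompose $L=L_1\oplus L_2$. Here $L_1$ is spanned by $\mathbb R^m\otimes F$ and the $B_l\cdot w$ with $l<t$ and $w\in V$. The space $L_2$ is spanned by the $\hat B_l\cdot w$ with $l<t$ and $w\perp V$. These spaces are orthogonal by the proof of Lemma A.7. Earlier gradients lie in $V$, so
$$P_{L_2}W=0,\qquad\iota^\top P_{L_2}\iota=(1-q)\sum_{l<t}b_lb_l^\top .$$
For any $y\in\mathbb R^m$, statement (I) gives
$$P_{L_1}\iota y=P_{L_1}\big(y\otimes\Phi(P_Ve)\big)=y\otimes\Phi(p_t)+o_P(1)\|y\|.$$
Therefore $\iota^\top P_{L_1}\iota=\tau_tI+o_P(1)$ in operator norm, and $\hat\omega\approx H(p_t)$. The identity $\Sigma r_t=z-\hat\omega$ becomes
$$(1-\tau_t)r_t-(1-q_t)\sum_{l<t}b_l\langle b_l,r_t\rangle\approx z-H(p_t).$$
By Lemma A.2(b), $\langle b_l,r_t-r_l\rangle=O_P(1)$. By (III) for earlier steps, the sum telescopes to $\xi'(q_{t-1})u_{t-1}$ up to $o_P(\sqrt d)$. Thus
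$$y_t\approx z-(1-\tau_t)R(\tau_t)=\omega(\tau_t).$$

For $t=0$, (II) is exact. For $\tau\in(0,1)$, the map $\psi_\tau$ is continuous. It has linear growth, because the posterior given $y$ reweights the prior by a decreasing function of $\|y-\tau z_s\|^2$, and so cannot increase the mean of that quantity.

The variables $\|\omega_s(\tau_t)\|^2$ are uniformly integrable. We use uniform continuity of $\psi_{\tau_t}$ on a large ball and linear growth outside it to conclude that $\psi_{\tau_t}(y_t)\approx\psi_{\tau_t}(\omega(\tau_t))$. This is (II).

*Proof of (III).* For $l\le t$, we have $\langle p_l,p_t\rangle=q_l$. By (II) and (4), $\langle B_l,B_t\rangle/d\to\Gamma(q_l)$. Gram–Schmidt therefore gives
$$\hat B_t=\frac{B_t-B_{t-1}}{\sqrt{d\Delta_t}}+o_P(1).$$
Applying this to $\Psi(e)$ and using (I) gives the first part of (III). Taking the inner product with $r_t\approx R(\tau_t)$ and using (4) gives the second.

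*Proof of (I) at step $t+1$.* By Lemma A.7 and (III), $\gamma_t=\sqrt{d\Delta_t}+o_P(\sqrt d)$. So $1/(1-q)$ increases by $\Delta_t+o_P(1)$, and the new overlap tends to $q_{t+1}$. Since $\gamma_t>0$ with high probability, $\langle v_t,e\rangle\to\sqrt{q_{t+1}-q_t}$. This gives (I).

Finally, given $(e,p_T,z_s)$, the test logits $H_s(p_T)$ have law
$$\mathcal N\Big(\xi(\langle p_T,e\rangle)\,z_s,\ \big(\xi(\|p_T\|^2)-\xi(\langle p_T,e\rangle)^2\big)I\Big).$$
By (I), this converges in total variation to the law (2) with $\tau=\tau_T$. The Bayes rule therefore has accuracy $\mathrm{Acc}_c(\tau_T)+o(1)$. Taking $T$ large proves part 2. ∎

**Proof of part 3.** The function $\Gamma$ is positive and proportional to $\alpha$. Hence $q_+(\alpha)\le q_-(\alpha')$ whenever $\alpha<\alpha'$. The intervals $(q_-(\alpha),q_+(\alpha))$ are therefore disjoint, and only countably many of them are nonempty. ∎
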